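# The Price of a Static Data Type in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When workers round their messages to a fixed finite grid, methods such as EF21, DIANA and DASHA are only guaranteed to reach a neighbourhood of the solution. Dynamic data types remove this neighbourhood by shrinking the grid during training. We ask how many rounds the best method needs if its data type never changes, meaning that the grid is fixed and the server is linear with constant coefficients. For a uniform $b$-bit grid, high accuracy $\varepsilon$ and sufficiently large dimension $d$, the answer for stable methods under the Polyak–Łojasiewicz condition is
$$\Theta\Big(\kappa\log\frac1\varepsilon\cdot\frac{\log^2(d/\varepsilon)}{b}\Big).$$
Under strong convexity, $\sqrt\kappa$ replaces the condition number $\kappa$. The upper bound comes from a noise-shaping version of EF21. It never overflows, works even with three message values, and replaces the polynomial dependence on $1/\varepsilon$ of earlier absolute-compression rates by a polylogarithmic one. The lower bound allows nonlinear, randomized and time-varying workers.

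## 1 Introduction

Training on many devices requires a constant exchange of gradient information, and this exchange is often the slowest part of the computation. A simple way to make it cheaper is to round every transmitted number to a short format.

A short format has a smallest and a largest nonzero value. The smallest creates an absolute error that does not vanish with the gradient. The largest prevents us from just choosing a tiny scale, because the first messages would overflow.

The paper *Dynamic Compression in Distributed Communications for Reduction of Transmission Losses* (Anonymous), cited below as [DC], analyses this absolute error for EF21, DIANA and DASHA. It obtains convergence to a neighbourhood on a static grid, and exact convergence when the grid is refined geometrically. That comparison concerns three particular algorithms. We ask the corresponding question about the data types themselves:

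> How fast can the best method converge if its data type never changes?

We show that a static data type costs as much as a communication delay of $\log^2(d/\varepsilon)/b$ rounds.

### 1.1 Compression

Fix a grid $\mathcal A=\{0=a_0<a_1<\dots<a_M\}$ with *range* $R=a_M$. We use the two operators of [DC].

**Definition 1** (Rounding compressors). Let $\|q\|_\infty\le R$. The operator $\mathcal D_B(q,\mathcal A)$ moves each coordinate to a nearest point of $\pm\mathcal A$. The operator $\mathcal D_U(q,\mathcal A)$ moves it at random to one of its two neighbours in $\pm\mathcal A$, preserving the mean. An input with $\|q\|_\infty>R$ is an *overflow*.

Our upper bounds use only the inequality
$$\|\mathcal D(q,\mathcal A)-q\|_\infty\le R/J\quad\text{for }\|q\|_\infty\le R,\qquad J\ge2.\tag{1}$$
It holds for $\mathcal D_B$ on every grid, and for $\mathcal D_U$ if no gap exceeds $R/2$. For $\mathcal D_B$ on a uniform grid, $J=2M$.

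## 2 Related works and our contribution

Rescaling a quantizer is a classical remedy in control (Brockett & Liberzon, 2000). In optimization, shrinking grids give linear convergence with finite messages (Magnússon et al., 2020; Lin et al., 2022; Michelusi et al., 2022; [DC]).

For a fixed compressor with bounded absolute error, the closest results use error feedback (Seide et al., 2014). On strongly convex problems, compression contributes $\tilde O(K^{-2})$ to the error after $K$ rounds (Sahu et al., 2021; Danilova & Gorbunov, 2022). This gives $\tilde O(\varepsilon^{-1/2})$ rounds. On nonconvex problems it contributes $O(K^{-2/3})$ to the squared gradient norm, which Tang et al. (2021) reduce to $O(K^{-6/7})$ by compensating two past errors in a variance-reduced method. These analyses assume the absolute error bound, so they do not address overflow.

Feeding back many past errors is the principle of sigma-delta quantization. Güntürk (2003) showed that it represents bandlimited signals with exponential accuracy, and Krahmer & Ward (2012) proved lower bounds in that setting. Root-exponential accuracy is known for finite frames (Krahmer et al., 2012). In those problems the signal does not depend on the decoder. Here the decoder chooses where the next gradient is computed, so its delay is paid repeatedly.

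Our main contributions are:

• **A polylogarithmic method on a fixed grid.** We obtain $O(\log^3(1/\varepsilon))$ rounds for Polyak–Łojasiewicz (PL) problems, with acceleration under strong convexity. For nonconvex problems we obtain the rate $O(\log^2K/K)$. Workers may be heterogeneous, and we prove that no overflow occurs.

• **A matching lower bound.** In the PL and strongly convex cases, our dependence on $\kappa$, $d$ and $\varepsilon$ is optimal for every fixed grid, at high accuracy and in sufficiently large dimension. For uniform grids and at most $2^b$ workers, the dependence on $b$ is optimal too.

• **A separation between data types.** No stable static method attains $O(\log(1/\varepsilon))$ rounds, even in dimension one. Our method does attain this once its grid is allowed to shrink.

Several tools are borrowed. Lemma 1 starts from Güntürk's filters, and Lemma 2 follows the complex-analytic method of Borwein et al. (1999). We use virtual iterates as in Stich & Karimireddy (2020). The hard functions adapt the chains of Nesterov (2004) and Carmon et al. (2020), with flat zones as in Woodworth & Srebro (2016) and geometric scaling as in Yue et al. (2023).

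## 3 Main part

A server and $n$ workers solve
$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big\},\qquad f^*=\inf f.$$

**Assumption 1** (Smoothness). Each $f_i$ is $L_{\max}$-smooth, $f$ is $L$-smooth with $L\le L_{\max}$, and $f(x^0)-f^*\le\Gamma$.

**Assumption 2** (PL condition). For all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$.

**Assumption 3** (Strong convexity). The function $f$ is $\mu$-strongly convex.

We write $\kappa=L/\mu\ge1$. The letters $c,C$ denote positive universal constants.

### 3.1 New definitions

Fixing the grid is not enough to make a data type static, since a server could multiply the $k$-th message by $2^{-k}$. We therefore also require that the meaning of a message not depend on when it is sent.

**Definition 2** (Static method). In round $k$, worker $i$ receives $x^k$ and sends $\Delta_i^k\in(\pm\mathcal A)^d$. The message is any measurable function of a shared random seed and of the history $(x^t,f_i(x^t),\nabla f_i(x^t))_{t\le k}$. For fixed real numbers $F_1,F_2,\dots$, the server's iterates are
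$$x^k=x^0+\sum_{j=1}^kF_j\Delta^{k-j},\qquad \Delta^k=\frac1n\sum_i\Delta_i^k.\tag{2}$$
The method is *zero-respecting* if a worker sends zero in any coordinate in which all the gradients it has seen vanish.

The grid, the weights $F_j$ and the workers' rules may depend on all parameters of the problem class and on the target accuracy. With constant parameters and zero initial shifts, the three algorithms studied in [DC] are static and zero-respecting. EF21 (Richtárik et al., 2021) and DASHA have $F_j=-\gamma j$, and DIANA has $F_j=-\gamma(1+\alpha(j-1))$. Classical error feedback has $F_j=-\gamma$. Constant momentum also preserves the form (2).

**Definition 3** (Guarantee). Let $B\ge1$. A method is *$(K,\varepsilon,B)$-accurate* on a class if, on every problem in it,
$$\mathbb E[f(x^K)-f^*]\le\varepsilon\Gamma,\qquad \sup_{k\ge0}\mathbb E[f(x^k)-f^*]\le B\big(f(x^0)-f^*+\varepsilon\Gamma\big).\tag{3}$$

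The second inequality is what we mean by stability. It follows from any bound of the usual form, a decaying multiple of the initial error plus a floor $\varepsilon\Gamma$.

Let $a$ be the smallest nonzero modulus of an average of $n$ elements of $\pm\mathcal A$, and put
$$\Lambda=\log(20R/a).$$
For a uniform grid, $\Lambda=\log(20nM)$.

### 3.2 Static data type

Two lemmas explain the squared logarithm. The first says that averaging over $O(\log^2(1/\zeta))$ rounds can reduce the rounding error to $\zeta R$. For a polynomial, $\|\cdot\|_1$ denotes the sum of the moduli of its coefficients.

**Lemma 1** (Filters). *Let $J\ge2$ and $0<\zeta\le1/2$. There are polynomials $h(z)=\sum h_jz^j$ and $w(z)=\sum w_jz^j$, with $h_0=1$, $w_j\ge0$ and $w(1)=1$, such that*
$$\|(1-z)h-1\|_1\le\tfrac34J,\qquad\|wh\|_1\le\tfrac12\zeta J.$$
*Their degrees satisfy $\deg h+\deg w+1\le\tau/2$ for an even integer*
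$$\tau=O\Big(1+\frac{\log^2(1/\zeta)}{\log J}\Big).$$
*If $J\ge2/\zeta$, one may take $h=w=1$ and $\tau=2$.*

The second lemma shows that this delay is unavoidable. Subscripts denote coefficients.

**Lemma 2** (Slow response). *Let the power series $P,Q,X,Y$ converge in the open unit disc and satisfy $YQ=XP$. Suppose that $|Q_0|\ge a$ and that, for all $k$,*
$$|Q_k|\le R,\qquad|P_k|\le2R,\qquad|X_k|\le\sigma(k+1)^2.$$
*Then $|Y_k|\le864\,\sigma\exp(3\Lambda+4\sqrt{\Lambda k})$ for all $k$.*

To see how this applies, start an accurate method just outside the target neighbourhood. It must send a nonzero message sequence $Q$, and stability forces the resulting displacement $X=FQ$ to be tiny. The same server turns any change $P$ of the messages into a change $Y=FP$ of the iterates. Hence $YQ=XP$, and $Y$ stays tiny for about $\log^2(1/\sigma)/\Lambda$ rounds.

### 3.3 Method implementation

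We add the filter $h$ to the workers of EF21 and the window $w$ to its server.

---

**Algorithm 1** Noise-shaped EF21

**Input:** $x^0$, grid $\mathcal A$, the objects $h,w,\tau$ of Lemma 1, and a grid ratio $\varrho\in(0,1]$.

Set $g_i^0=0$, and $e_i^k=0$ for $k<0$. For $k\le0$, set $g^k=0$ and $x^k=y^k=v^k=x^0$.

**For** $k=0,1,\dots$:

1. Each worker receives $x^k$ and computes
$$q_i^k=\nabla f_i(x^k)-g_i^k+\sum_{j\ge1}h_je_i^{k-j}.$$
2. It sends $\Delta_i^k=\mathcal D(q_i^k,\varrho^k\mathcal A)$, and stores $e_i^k=\Delta_i^k-q_i^k$ and $g_i^{k+1}=g_i^k+\Delta_i^k$.
3. The server sets $g^{k+1}=g^k+\Delta^k$ and applies the chosen option.

*Option I*, with $\gamma=1/(8L\tau)$:
$$x^{k+1}=x^k-\gamma\sum_jw_jg^{k+1-j}.$$

*Option II*, with $\alpha=\kappa^{-1/2}$:
$$y^{k+1}=\sum_jw_j\Big(x^{k-j}-\frac1Lg^{k+1-j}\Big),$$
$$v^{k+1}=\sum_jw_j\Big((1-\alpha)v^{k-j}+\alpha x^{k-j}-\frac\alpha\mu g^{k+1-j}\Big),\qquad x^{k+1}=\frac{y^{k+1}+\alpha v^{k+1}}{1+\alpha}.$$

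---

For $\varrho=1$, both options are static and zero-respecting. Option II averages entire Nesterov steps, and this is what preserves acceleration under the delay.

The grid is scaled once, before training, so that
$$R\ge\max\Big\{8\max_i\|\nabla f_i(x^0)\|_\infty,\ 64L_{\max}\sqrt{\Gamma/\mu}\Big\}.\tag{4}$$
This scale does not depend on the target accuracy. Given $\varepsilon\in(0,1]$, we apply Lemma 1 with
$$\zeta=\frac1{10}\sqrt{\frac\varepsilon\chi},\quad\chi=\frac{dR^2}{\mu\Gamma},\qquad\text{so that}\quad\tau=O\Big(1+\frac{\log^2(\chi/\varepsilon)}{\log J}\Big).\tag{5}$$

### 3.4 Convergence analysis

**Theorem 1** (Static upper bounds). *Assume (1), (4), (5) and Assumption 1, and let $\varrho=1$. The following hold for every realization of the rounding.*

*(a) Under Assumption 2, Option I never overflows, and*
$$f(x^k)-f^*\le2\Big(1-\frac1{16\kappa\tau}\Big)^k(f(x^0)-f^*)+\frac{\varepsilon\Gamma}2.$$

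*(b) Under Assumption 3, Option II never overflows, and*
$$f(x^k)-f^*\le24\Big(1-\frac1{2\sqrt\kappa}\Big)^{2\lfloor k/\tau\rfloor}(f(x^0)-f^*)+\frac{\varepsilon\Gamma}2.$$

*(c) With no further assumption, put $\mu=L$ and $\varepsilon=1/K$ in (4) and (5). Option I does not overflow in the first $K$ rounds, and*
$$\frac1K\sum_{k<K}\|\nabla f(x^k)\|^2\le\frac{256L\Gamma\tau}K.$$

Put $N=\kappa\log(1/\varepsilon)$ for the PL class, and $N=\sqrt\kappa\log(1/\varepsilon)$ for the strongly convex class.

**Theorem 2** (Static lower bound). *There is a universal constant $C_0$ with the following property. Suppose that*
$$\kappa\ge C_0,\qquad\log(1/\varepsilon)\ge C_0\big(\Lambda+\log(B\kappa)\big).\tag{6}$$
*Consider a static method that is $(K,\varepsilon,B)$-accurate on either class, even if only on problems with $f_1=\dots=f_n$.*

*(a) In every dimension, $K\ge c\log^2(d/\varepsilon)/\Lambda$.*

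*(b) If $d\ge1/\varepsilon$, or if the method is zero-respecting and $d\ge N$, then*
$$K\ge c\,N\,\frac{\log^2(d/\varepsilon)}\Lambda.$$

**Corollary 1** (Optimal complexity). *Take a uniform grid with a freely chosen fixed scale. Let $b=\log_2(2M+1)$, $n\le2^b$ and $B=24$. Consider either class, restricted to problems in which $L_{\max}/L$ and $\max_i\|\nabla f_i(x^0)\|_\infty/\sqrt{L\Gamma}$ are at most $d/\varepsilon$. Under the hypotheses of Theorem 2(b), the smallest achievable $K$ is*
$$\Theta\big(N\log^2(d/\varepsilon)/b\big).$$

Indeed, with $\mathcal D_B$ both $\Lambda$ and $\log J$ are of order $b$. The smallest range satisfying (4) on the whole class gives $\log(\chi/\varepsilon)=O(\log(d/\varepsilon))$. For any other fixed grid and fixed $n$, the two theorems match up to a factor depending only on $n$ and the shape of the grid.

**Theorem 3** (Dynamic data type). *Assume (1), (4) and Assumptions 1 and 2. Take $\varepsilon=1$ in (5), and $\varrho^2=1-1/(32\kappa\tau)$. Then Option I never overflows, and $f(x^k)-f^*\le2\Gamma\varrho^{2k}$ for all $k$.*

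Here $\tau$ is independent of the final accuracy. In any fixed dimension, a dynamic type therefore needs $O(\log(1/\varepsilon))$ rounds, while a static one needs $\Omega(\log^2(1/\varepsilon))$.

The gap is larger for $d=\lceil\kappa\log(1/\varepsilon)\rceil$. With one worker and a suitable $b=\Theta(\log d)$, Theorem 3 has $\tau=2$ and gives $O(\kappa\log(1/\varepsilon))$ rounds. The best zero-respecting static method on the same grid needs $\Theta(\kappa\log^3(1/\varepsilon)/b)$.

## 4 Limitations

The lower bound concerns servers of the form (2), with accuracy measured at the broadcast iterates. We do not determine the optimal dependence on the shape of a nonuniform grid, and we prove no lower bound matching Theorem 1(c). The constants in Lemma 1 are large, and we report no experiments.

## A Compressors analysis

### A.1 Filter construction

*Proof of Lemma 1.* The case $J\ge2/\zeta$ is immediate, so assume $J<2/\zeta$. For an integer $r\ge1$, define
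$$n_j=16j^2+1\quad(0\le j\le r),\qquad b_j=\prod_{i\ne j}\frac{n_i}{n_i-n_j},\qquad U(z)=1-\sum_{j=0}^rb_jz^{n_j}.$$

We first bound the coefficients. Put $\Pi=e^{\pi^2/96}$, which is at least $\prod_{i\ge1}(1+1/(16i^2))$. Then $b_0\le\Pi$, and for $j\ge1$,
$$|b_j|\le\frac\Pi{16j^2}\prod_{\substack{1\le i\le r\\i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac\Pi{16j^2}\cdot\frac{2(r!)^2}{(r-j)!(r+j)!}\le\frac\Pi{8j^2}.$$
Thus $\sum|b_j|\le\Pi(1+\pi^2/48)<3/2$, and $\|U\|_1\le5/2$.

By Lagrange interpolation, $\phi(0)-\sum b_j\phi(n_j)$ vanishes for every polynomial $\phi$ of degree at most $r$. It equals $\prod_j(-n_j)$ when $\phi$ is monic of degree $r+1$. Taking falling factorials for $\phi$ computes the derivatives of $U$ at $1$, and gives
$$U=(1-z)^{r+1}G,\qquad G(1)=\frac{\prod_jn_j}{(r+1)!}\le(17r)^r.$$

Multiplication by $1-z$ adds at least one sign change to the coefficients of a nonzero real polynomial; this is the basic step in Descartes' rule of signs. Since $U$ has at most $r+1$ sign changes, $G$ has none. As $G(0)=1$, we obtain $\|G\|_1=G(1)$.

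Let $\ell=136r$ and $W=\big((1+z+\dots+z^{\ell-1})/\ell\big)^r$. Then
$$\Big\|\frac{WU}{1-z}\Big\|_1=\Big\|\Big(\frac{1-z^\ell}\ell\Big)^rG\Big\|_1\le\Big(\frac{34r}\ell\Big)^r=4^{-r}.$$

Now choose
$$s=\lceil\log_2(1/\zeta)\rceil,\qquad p=\lfloor\log_{5/2}(1+3J/4)\rfloor\ge1,\qquad r=\lceil s/p\rceil,$$
and set $h=U^p/(1-z)$ and $w=W^p$. Submultiplicativity gives
$$\|(1-z)h-1\|_1\le(5/2)^p-1\le\tfrac34J,\qquad\|wh\|_1\le2^{p-1}4^{-rp}\le2^{-s}\le\tfrac12\zeta J.$$
Moreover, $\deg h+\deg w+1\le153pr^2$. Since $J<2^{s+1}$, we have $p\le2s$, so $r\le3s/p$. Hence $\tau=306pr^2=O(s^2/\log J)$ is admissible. ∎

### A.2 Response of a static server

*Proof of Lemma 2.* The hypotheses are preserved by the substitution $z\mapsto\omega z$ with $|\omega|<1$. We may therefore first assume that all four series are analytic near the closed unit disc, and estimate $Y$ at a real point $r\in[0,1)$.

On the disc $\Omega=\{|z-1/4|\le3/4\}$,
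$$|1-z|^2\le3(1-|z|^2)\le6(1-|z|).$$
The coefficient bounds give $|Q|\le R/(1-|z|)$ and $|XP|\le4\sigma R/(1-|z|)^4$. Define
$$\tilde Q=\frac{(1-z)^2Q}{6R},\qquad\tilde Y=(1-z)^6Y.$$
Then $|\tilde Q|\le1$ and $|\tilde Y\tilde Q|\le864\sigma$ on $\Omega$, and $|\tilde Q(0)|\ge a/(6R)$.

The map $\varphi(s)=2s/(3-s)$ takes the closed unit disc onto $\Omega$ and fixes $0$. It takes $s_0=3r/(2+r)$ to $r$. The Poisson kernel $\mathcal P$ at $s_0$ is at most $(1+s_0)/(1-s_0)\le3/(1-r)$.

Integrate over the unit circle with normalized measure. Subharmonicity of $\log|\tilde Y\circ\varphi|$ gives
$$\log\frac{|\tilde Y(r)|}{864\sigma}\le\int\mathcal P\log\frac1{|\tilde Q\circ\varphi|}\le\frac3{1-r}\int\log\frac1{|\tilde Q\circ\varphi|}\le\frac3{1-r}\log\frac{6R}a.$$
The middle step uses $|\tilde Q|\le1$, and the last uses Jensen's formula.

Since $6\log\frac1{1-r}\le\frac3{1-r}$ and $6e<20$, we get $|Y(r)|\le864\sigma e^{3\Lambda/(1-r)}$. Letting $\omega$ tend to any point of the unit circle, we obtain for the original series
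$$|Y(z)|\le864\sigma\exp\frac{3\Lambda}{1-|z|},\qquad|z|<1.$$

This settles $k=0$. For $k\ge1$, Cauchy's estimate on $|z|=e^{-t}$ and the inequality $1/(1-e^{-t})\le1+1/t$ give
$$|Y_k|\le864\sigma\exp(3\Lambda+3\Lambda/t+tk).$$
Take $t=\sqrt{3\Lambda/k}$. ∎

## B Per iteration progress

Gradients at negative times are defined to be zero. Smoothness and the bound $\|\nabla f\|^2\le2L(f-f^*)$ imply
$$\sqrt{f(x+u)-f^*}\le\sqrt{f(x)-f^*}+\sqrt{L/2}\,\|u\|.\tag{7}$$
Put $\nu=\zeta R\sqrt d$, so that $\nu^2=\varepsilon\mu\Gamma/100$. In both Theorem 1 and Theorem 3, $\varrho^{-\tau}\le7/6$.

### B.1 Rounding errors

**Lemma 3.** *Round $0$ does not overflow. If rounds $0,\dots,k$ do not overflow, then*
$$\sum_jw_jg^{k+1-j}=\sum_jw_j\nabla f(x^{k-j})+\xi^k,\qquad\|\xi^k\|\le\nu\varrho^k.\tag{8}$$
*If in addition*
$$\|x^{k+1}-x^k\|\le8\varrho^{k+1}\sqrt{\Gamma/\mu},\tag{9}$$
*then round $k+1$ does not overflow.*

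*Proof.* The first claim follows from (4). The updates give
$$g_i^{k+1}=\nabla f_i(x^k)+\sum_{j\ge0}h_je_i^{k-j}.$$
Hence $\xi^k=\frac1n\sum_{i,j}(wh)_je_i^{k-j}$. By (1), $\|e_i^t\|_\infty\le\varrho^tR/J$ for $t\le k$, so Lemma 1 gives (8).

The same identity gives
$$q_i^{k+1}=\nabla f_i(x^{k+1})-\nabla f_i(x^k)+\sum_{j\ge1}(h_j-h_{j-1})e_i^{k+1-j}.$$
In the maximum norm, the sum is at most $\frac34\cdot\frac76\varrho^{k+1}R=\frac78\varrho^{k+1}R$. By (4) and (9), the gradient difference is at most $\frac18\varrho^{k+1}R$. ∎

### B.2 Option I

*Proof of Theorem 1(a), Theorem 1(c) and Theorem 3.* We derive the bounds for as long as no overflow has occurred, and then verify (9).

Let $\tilde x^0=x^0$ and $\tilde x^{k+1}=\tilde x^k-\gamma(\nabla f(x^k)+\xi^k)$. Summing (8) gives
$$x^k-\tilde x^k=\gamma\sum_{j=1}^{\tau/2}\Big(\sum_{i\ge j}w_i\Big)\nabla f(x^{k-j}).$$
Write $G_k=\|\nabla f(x^k)\|^2$ and $\tilde G_k=\|\nabla f(\tilde x^k)\|^2$, and define
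$$S_k=\frac1\tau\sum_{j=1}^\tau G_{k-j},\qquad H_k=\frac1\tau\sum_{j=1}^\tau(\tau-j+1)G_{k-j},\qquad V^k=f(\tilde x^k)-f^*+\frac\gamma{16}H_k.$$
Then $H_{k+1}=H_k+G_k-S_k$ and $H_k\le\tau S_k$. By Cauchy–Schwarz,
$$L^2\|x^k-\tilde x^k\|^2\le S_k/64,\qquad L\|x^k-\tilde x^k\|^2\le\gamma H_k/8.$$
The second inequality and (7) show that
$$f(x^k)-f^*\le2V^k.\tag{10}$$
The first gives $\tilde G_k\ge G_k/2-S_k/64$. Since $\gamma L\le1$, smoothness yields
$$\begin{aligned}f(\tilde x^{k+1})&\le f(\tilde x^k)-\frac\gamma2\tilde G_k+\frac\gamma2\|\nabla f(x^k)+\xi^k-\nabla f(\tilde x^k)\|^2\\&\le f(\tilde x^k)-\frac\gamma4\tilde G_k-\frac\gamma8G_k+\frac{5\gamma}{256}S_k+\gamma\nu^2\varrho^{2k}.\end{aligned}$$
Therefore
$$V^{k+1}\le V^k-\frac\gamma4\tilde G_k-\frac\gamma{16}G_k-\frac\gamma{32}S_k+\gamma\nu^2\varrho^{2k}.\tag{11}$$

*Nonconvex case.* Here $K\gamma\nu^2\le\Gamma$. Thus $V^k\le2\Gamma$ for $k\le K$, and summing (11) gives $\sum_{k<K}G_k\le32\Gamma/\gamma$. This is the bound in Theorem 1(c).

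*PL case.* Put $\eta=\gamma\mu/2=1/(16\kappa\tau)$. Since $\eta\le1/(2\tau)$, inequality (11) gives
$$V^{k+1}\le(1-\eta)V^k+\gamma\nu^2\varrho^{2k}.$$
If $\varrho=1$, then $V^k\le(1-\eta)^kV^0+\varepsilon\Gamma/50$. In Theorem 3 we have $\varrho^2=1-\eta/2$ and $\gamma\nu^2=\eta\Gamma/50$, so induction gives $V^k\le\Gamma\varrho^{2k}$. Both stated bounds now follow from (10).

*Absence of overflow.* In all three cases $V^k\le2\Gamma\varrho^{2k}$, so $\|\nabla f(x^k)\|\le\sqrt{8L\Gamma}\,\varrho^k$. By (8),
$$\|x^{k+1}-x^k\|\le\gamma\big(\tfrac76\sqrt{8L\Gamma}+\nu\big)\varrho^k\le\varrho^{k+1}\sqrt{\Gamma/L}.$$
This implies (9), and Lemma 3 closes the induction. ∎

### B.3 Option II

*Proof of Theorem 1(b).* Let $x^*$ be the minimizer, and consider the convex function
$$E(y,v)=f(y)-f^*+\frac\mu2\|v-x^*\|^2.$$
For a state $(y,v)$, put $x=(y+\alpha v)/(1+\alpha)$, $g=\nabla f(x)$ and $m=(1-\alpha)v+\alpha x$. Nesterov's step is $\mathcal T(y,v)=(x-g/L,\ m-\alpha g/\mu)$.

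We recall its standard contraction. Since $\alpha(m-x^*)=\alpha(x-x^*)+(1-\alpha)(x-y)$,
$$\begin{aligned}E(\mathcal T(y,v))&\le f(x)-f^*-\alpha\langle g,m-x^*\rangle+\tfrac\mu2\|m-x^*\|^2\\&\le f(x)-f^*+\alpha\big[\langle g,x^*-x\rangle+\tfrac\mu2\|x-x^*\|^2\big]\\&\qquad+(1-\alpha)\big[\langle g,y-x\rangle+\tfrac\mu2\|v-x^*\|^2\big]\\&\le(1-\alpha)E(y,v).\end{aligned}$$

Write $s^k=(y^k,v^k)$. As long as no overflow has occurred, (8) gives
$$s^{k+1}=\sum_{j\le k}w_j\mathcal T(s^{k-j})+\sum_{j>k}w_js^0-\Big(\frac{\xi^k}L,\frac{\alpha\xi^k}\mu\Big).$$
The two sums form a convex combination, on which $E$ is at most its largest value at the points being combined. By (7) and the triangle inequality, the last term increases $\sqrt E$ by at most $\nu/\sqrt L=\alpha\nu/\sqrt\mu$. Since $\deg w<\tau$ and $\sqrt{1-\alpha}\le1-\alpha/2$, induction gives
$$\sqrt{E(s^k)}\le(1-\alpha/2)^{\lfloor k/\tau\rfloor}\sqrt{E(s^0)}+\frac{2\nu}{\sqrt\mu}.\tag{12}$$

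Strong convexity gives $E(s^0)\le2(f(x^0)-f^*)$, so $E(s^k)\le4\Gamma$. Hence $y^k$, $v^k$ and $x^k$ all lie within $\sqrt{8\Gamma/\mu}$ of $x^*$. This verifies (9), and no overflow occurs.

Finally, $\|x^k-y^k\|\le\alpha\|v^k-y^k\|\le2\sqrt{E(s^k)/L}$. By (7),
$$f(x^k)-f^*\le(1+\sqrt2)^2E(s^k)\le6E(s^k).$$
Squaring (12) finishes the proof, because $48\nu^2/\mu\le\varepsilon\Gamma/2$. ∎

## C Static data type

We now prove Theorem 2. Translating and rescaling the problem changes only the weights $F_j$ and the workers' rules. We may therefore assume $x^0=0$ and $L=\Gamma=1$. All workers hold the same function. Set
$$\lambda=\log(d/\varepsilon),\qquad\theta=\varepsilon^{1/8},\qquad\tau_0=\Big\lfloor\frac{\lambda^2}{256\Lambda}\Big\rfloor.$$
By (6), $\tau_0\ge\lambda^2/(512\Lambda)$. We may assume $K\le\kappa\lambda^3$, since otherwise both claims hold. The constant $C_0$ is chosen last.

### C.1 Accuracy forces a delay

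Call a sequence of averaged messages *tame* if its iterates (2) satisfy $\sum_kr^k\|x^k\|<\infty$ for all $r\in(0,1)$. Every test function below has initial gap at most $1$ and satisfies
$$\|x\|^2\le C\kappa\,(1+f(x)-f^*).\tag{13}$$
Stability then gives $\sup_k\mathbb E\|x^k\|^2\le CB\kappa$. In particular, runs on these functions are almost surely tame.

**Lemma 4** (Delay). *If two tame sequences agree in all rounds before $t$, then their iterates satisfy $\|x^k-\hat x^k\|_\infty\le\theta/2$ for every $k\le t+\tau_0$.*

*Proof.* First run the method on $\frac12\|x-x^*\|^2$, where all coordinates of $x^*$ equal $2\sqrt{\varepsilon/d}$. The initial gap is $2\varepsilon$. Let $\iota$ be an independent, uniformly random coordinate. The two parts of (3) give
$$\Pr(x_\iota^K=0)\le\frac12,\qquad\mathbb E|x_\iota^k|\le(\sqrt{6B}+2)\sqrt{\varepsilon/d}\le5\sqrt{B\varepsilon/d}.$$
By Markov's inequality, there is an outcome for which
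$$x_\iota^K\ne0,\qquad\sum_{k\ge0}\frac{|x_\iota^k|}{(k+1)^2}\le18\sqrt{B\varepsilon/d}.$$

Fix this outcome, and let $t_0<K$ be the first round with $\Delta_\iota^{t_0}\ne0$. Put $Q_k=\Delta_\iota^{t_0+k}$ and $X_k=x_\iota^{t_0+k}$. With $F(z)=\sum_{j\ge1}F_jz^j$, we have $X=FQ$ as formal power series. Moreover $|Q_0|\ge a$, $|Q_k|\le R$, and
$$|X_k|\le\sigma(k+1)^2,\qquad\sigma=18K^2\sqrt B\,e^{-\lambda/2}.$$

Now fix a coordinate of the two given sequences. In that coordinate, let $P_k$ be the difference of their messages in round $t+k$, and let $Y_k$ be the difference of their iterates. Then $Y=FP$, so $YQ=XP$. This identity does not require $F$ to converge, and $Y$ converges by tameness.

For $k\le\tau_0$, Lemma 2 gives
$$|Y_k|\le C\kappa^2\lambda^6\sqrt B\,e^{3\Lambda}e^{-\lambda/4}\le\tfrac12e^{-\lambda/8}\le\theta/2,$$
where the middle inequality uses (6). Before round $t$, the iterates coincide. ∎

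*Proof of Theorem 2(a).* Run the method on $\frac12\|x-(1,0,\dots,0)\|^2$, and compare with the all-zero message sequence. Lemma 4 with $t=0$ shows that the error is almost surely at least $1/8$ for all $k\le\tau_0$. Hence $K>\tau_0$. ∎

### C.2 Hard functions

We next construct functions on which the delay must be paid $\Omega(N)$ times. For an injection $\pi:[T]\to[d]$, write $u_j=x_{\pi(j)}$.

**Lemma 5.** *For either class there is an integer $T\in[cN,N]$ such that every injection $\pi$ admits functions $\phi_0,\dots,\phi_T$ with the following properties.*

1. *The function $\phi_t$ belongs to the class, has initial gap at most $1$, and satisfies (13). It depends on $\pi$ only through $\pi(1),\dots,\pi(t)$. If $l\notin\pi([t])$ and $x_l=0$, then $\partial_l\phi_t(x)=0$.*
2. *If $t\ge1$ and $|u_j|\le\theta$ for all $j\ge t$, then $\phi_t$ and $\phi_T$ have the same value and gradient at $x$.*
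3. *If $|u_T|\le\theta$, then $\phi_T(x)-\phi_T^*>2\varepsilon$.*

*Proof for the strongly convex class.* Let $T=\lfloor\sqrt\kappa\log(1/\varepsilon)/48\rfloor$ and $u_0=1$. Define
$$\phi_t(x)=\frac{\|x\|^2}{2\kappa}+\frac1{16}\sum_{j=1}^t\big(|u_{j-1}-u_j|-2\theta\big)_+^2.$$
This function is $1/\kappa$-strongly convex and $(1/\kappa+1/2)$-smooth, and $0\le\phi_t^*\le\phi_t(0)\le1/16$. Properties 1 and 2 follow directly.

Let $u^*$ collect the coordinates $\pi(1),\dots,\pi(T)$ of the minimizer of $\phi_T$. Let $\bar u$ be the same vector when $\theta$ is replaced by $0$. The optimality equations for $\bar u$ give
$$\bar u_j=\frac{\cosh(\beta(T+\frac12-j))}{\cosh(\beta(T+\frac12))},\qquad\cosh\beta=1+\frac4\kappa.$$
Since $\beta\le3/\sqrt\kappa$, we have $\bar u_T\ge e^{-\beta T}\ge\varepsilon^{1/16}$.

The gradients of the two functions differ by at most $\theta/2$ in each of $T$ coordinates. Hence $\|u^*-\bar u\|\le\kappa\theta\sqrt T$. By (6), $\theta+\kappa\theta\sqrt T\le\frac12\varepsilon^{1/16}$. Thus $|u_T|\le\theta$ implies
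$$\phi_T(x)-\phi_T^*\ge\frac{(u_T-u_T^*)^2}{2\kappa}\ge\frac{\varepsilon^{1/8}}{8\kappa}>2\varepsilon.$$

*Proof for the PL class.* Let $m\ge2$ be a real parameter, fixed below, and put $s_j=m^{-1/2}(1-1/m)^j$. Then
$$\sum_{i\ge j}s_i^2\le ms_j^2,\qquad\sum_{j\ge1}s_j^2\le1.$$
Let $T$ be the largest integer with $s_T>4\theta$.

Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Put $\Phi(y)=\exp(-(1-y)_+^2)$. With $y_0=1$ and $y_j=u_j/s_j$, define
$$\psi_t(u)=\sum_{j=1}^ts_j^2\Big[1-\Psi(y_{j-1})\Phi(y_j)+(-1-y_j)_+^2\Big],$$
$$\phi_t(x)=c_1\Big[\psi_t(u)+\sum_{j=t+1}^Ts_j^2+(\|x\|-2)_+^2\Big].$$

Each summand of $\psi_t$ is $C$-smooth because $s_j\le s_{j-1}$, and each variable occurs in at most two summands. The last term of $\phi_t$ is the squared distance to a ball, so it is $2$-smooth. A small universal $c_1\le1$ therefore makes $\phi_t$ $1$-smooth.

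Both nonconstant terms are nonnegative. They vanish when $u_j=s_j$ for all $j$ and the other coordinates are zero. This gives (13) and an initial gap of at most $c_1$.

To verify the PL condition, we compute, for $j\le t$,
$$-\partial_j\psi_t=s_j\big[\Psi(y_{j-1})\Phi'(y_j)+2(-1-y_j)_+\big]+\mathbf 1_{j<t}\frac{s_{j+1}^2}{s_j}\Psi'(y_j)\Phi(y_{j+1}).$$
All terms on the right are nonnegative, and all vanish when $y_j\ge1$.

Let $j_0$ be the first index in $[t]$ with $y_{j_0}<1/2$, or $t+1$ if there is none. For $y\ge1/2$ we have $1-\Phi(y)\le\Phi'(y)^2$. Hence each summand of $\psi_t$ with $j<j_0$ is at most $(\partial_j\psi_t)^2$. Each summand with $j\ge j_0$ is at most $s_j^2+(\partial_j\psi_t)^2$. If $j_0\le t$, then
$$|\partial_{j_0}\psi_t|\ge c_2s_{j_0},\qquad c_2=\inf_{y\le1/2}\big(\Phi'(y)+2(-1-y)_+\big)>0.$$
Summing, we obtain $\psi_t\le(1+m/c_2^2)\|\nabla\psi_t\|^2$.

The signs of the partial derivatives also give
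$$\langle\nabla\psi_t,u\rangle\ge-\sum_js_j|\partial_j\psi_t|\ge-\|\nabla\psi_t\|.$$
Put $p=2(\|x\|-2)_+$. Since $\|x\|>2$ whenever $p>0$,
$$\|\nabla\phi_t\|^2/c_1^2\ge\|\nabla\psi_t\|^2+p^2-p\|\nabla\psi_t\|\ge\tfrac12\big(\|\nabla\psi_t\|^2+p^2\big).$$
Consequently $\phi_t-\phi_t^*\le C_1m\|\nabla\phi_t\|^2$ for a universal $C_1\ge1$. We choose $m=\kappa/(2C_1)$, which gives the PL condition with $\mu=1/\kappa$. By (6), $m\ge2$ and $cN\le T\le N$. The remaining parts of property 1 are visible from the definition.

In the situation of property 2, we have $|y_j|<1/4$ for all $j\ge t$. Each summand of $\psi_T$ with $j>t$ therefore equals $s_j^2$ near $x$, which proves that property. In the situation of property 3, the last summand gives
$$\phi_T(x)-\phi_T^*\ge c_1s_T^2(1-\Phi(1/4))\ge c_1\varepsilon^{1/4}>2\varepsilon.\qquad∎$$

### C.3 Repeating the delay

*Proof of Theorem 2(b).* In both cases $d\ge N\ge T$. Choose $\pi$ uniformly at random, independently of the seed. Run the method on each of $\phi_0,\dots,\phi_T$ with the same seed, and let $x^k(t)$ denote the iterates on $\phi_t$. Let $\mathcal G$ be the event that all these runs are tame and
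$$|x_{\pi(j)}^k(t-1)|\le\theta/2\qquad\text{for all }1\le t\le j\le T,\ k\le T\tau_0.$$

We first show that $\Pr(\mathcal G)\ge1/2$. For a zero-respecting method, property 1 implies that all these coordinates stay zero.

For a general method, condition on the seed and on $\pi(1),\dots,\pi(t-1)$. This fixes the run on $\phi_{t-1}$, while $\pi(j)$ is uniform among at least $d-T$ coordinates. At most $4\|x\|^2/\theta^2$ coordinates of a vector $x$ exceed $\theta/2$ in modulus. A union bound gives
$$\Pr(\mathcal G^c)\le T^2(T\tau_0+1)\frac{CB\kappa}{(d-T)\theta^2}.$$
When $d\ge1/\varepsilon$, we have $\theta^{-2}\le d^{1/4}$, $T\le\kappa\log d$, $\tau_0\le\log^2d$ and $B\kappa\le d^{1/C_0}$. The bound is thus at most $1/2$ for large $C_0$.

We claim that on $\mathcal G$, for each $t$, the runs on $\phi_t$ and $\phi_T$ send the same messages in all rounds before $t\tau_0$. This is vacuous for $t=0$. If it holds for $t-1$, then Lemma 4 and the definition of $\mathcal G$ give
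$$|x_{\pi(j)}^k(T)|\le\theta\qquad\text{for all }j\ge t,\ k\le t\tau_0.\tag{14}$$
By property 2, $\phi_t$ and $\phi_T$ have the same values and gradients along this part of the run on $\phi_T$. Since the seeds agree, induction on $k$ shows that the two runs coincide there. This proves the claim, and with it (14) for every $t\in[T]$.

Suppose that $K\le T\tau_0$. Then (14) with $t=T$ and property 3 give $\phi_T(x^K(T))-\phi_T^*>2\varepsilon$ on $\mathcal G$. Averaged over $\pi$ and the seed, the error exceeds $\varepsilon$, so some fixed $\pi$ violates (3). Therefore
$$K>T\tau_0\ge cN\,\frac{\log^2(d/\varepsilon)}\Lambda.\qquad∎$$
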